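\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\MKQ}{\mathrm{Q}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for the Accelerated Stochastic Gradient Method with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Accelerated SGD with Markovian Noise}
\institute{}
\maketitle

\begin{abstract}
Solodkin, Chezhegov, Nazikov, Beznosikov and Gasnikov gave a convergence rate for an accelerated stochastic gradient method whose noise is driven by a Markov chain and may grow with the distance to the solution. We give a short, self-contained proof of their theorem, for the same algorithm and parameters and a larger range of stepsizes. It rests on two observations. The error of the randomized-batch estimator is a single signed sum of noise terms, and a noisy step for the objective is an exact step for the objective plus a linear function. Neither couplings nor spectral theory are needed. We also show by an example that the logarithm left implicit in the original stepsize condition is necessary.
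\end{abstract}

\section{Introduction}
In reinforcement learning, and in optimization over networks that change with time, stochastic gradients are sampled along one trajectory of a Markov chain. Given the past, such gradients are biased. Their error is also often unbounded in the iterate, as happens already for a quadratic with a random matrix. Theorem~1 of Solodkin et al.\ \cite{source} states that, for smooth strongly convex problems, Nesterov acceleration withstands both effects at a cost linear in the mixing time. The purpose of this paper is to simplify the proof of that theorem.

\medskip
\noindent\textbf{Related work.}
Acceleration is due to Nesterov \cite{nesterov}, and its theory for independent noise was developed in \cite{lan,ghadimi}. The gradient estimator used below comes from multilevel Monte Carlo \cite{giles,blanchet}. Dorfman and Levy \cite{dorfman} brought it to Markovian optimization, and Beznosikov et al.\ \cite{beznosikov} combined it with momentum. That approach has since been carried over to non-Euclidean geometry \cite{mirror} and to zero-order oracles \cite{prokhorov}.

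The argument of \cite{source}, which is the only one we know for this theorem, is modelled on \cite{beznosikov}. It starts from a variance bound for the stationary chain, which \cite{beznosikov} obtains from the pseudo-spectral gap theory of Paulin \cite{paulin}. A maximal exact coupling \cite{douc} transfers this bound to other initial distributions, and the result is applied separately to each average in the estimator. Two descent lemmas, one for the distance and one for the function value, are then proved in expectation and combined. Each brings its own bias and second-moment terms.

Our tools are elementary and have precedents. Summing covariances under uniform mixing, as in Lemma~\ref{lem:mix}, is classical \cite{ibragimov}. Peng \cite[Lemma~5.1]{peng} also bounds the moments of the multilevel estimator directly from mixing, treating the second moment level by level. Lemma~\ref{lem:step} is the usual potential inequality for Nesterov's method with an error term. Pathwise inequalities of this type appear in \cite{lan,ghadimi} and \cite[Proposition~3.2]{laborde}, and pairing the error with the \emph{new} iterate follows Schmidt, Le~Roux and Bach \cite{schmidt}.

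\medskip
\noindent\textbf{Our contributions.}
We prove \cite[Theorem~1]{source} from first principles and with explicit constants (Theorem~\ref{th:main}). The argument is shorter for three reasons.
\begin{itemize}
\item We write the error of the estimator as one signed sum with at most $\log_2M$ terms on average, where $M$ is the batch limit. A single covariance estimate, valid from every initial state, then bounds both its bias and its second moment. The spectral and coupling theorems drop out.
\item We absorb the error into the objective as a linear term and run the noiseless computation. One pathwise inequality replaces both descent lemmas. It contains no gradient norms, and the noise enters it through one inner product.
\item We pay for the bias once, by slightly lowering the weight of the distance in the potential. This preserves the exponent for stepsizes up to $1/L$.
\end{itemize}
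Section~\ref{sec:example}, which the proof does not use, shows that our stepsize condition has the right order in the noise growth parameter, including its logarithm.

\subsection{Technical Preliminaries}
The noise takes values in a complete separable metric space $\Zset$ with its Borel $\sigma$-field. For a Markov kernel $\MKQ$ on $\Zset$, we write $\E_z$ for the expectation when the chain starts at $z$, and we put $\MKQ^t\xi(z)=\int\xi(z')\,\MKQ^t(z,dz')$. As in \cite{source}, $\norm{\nu}_{\mathsf{TV}}$ is the total mass of $|\nu|$. Thus $\norm{\int\xi\,d\nu}\le\norm{\nu}_{\mathsf{TV}}\sup_z\norm{\xi(z)}$ for bounded measurable $\xi:\Zset\to\R^d$.

We use two standard inequalities. The first is $2|\ip{a}{b}|\le c\norm{a}^2+c^{-1}\norm{b}^2$ for $c>0$. The second says that if $\nabla\varphi$ is $L$-Lipschitz and $0<\gamma\le1/L$, then
\begin{equation}\label{eq:descent}
\varphi(y-\gamma\nabla\varphi(y))\le\varphi(y)-\frac\gamma2\norm{\nabla\varphi(y)}^2 .
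\end{equation}

\section{Problem and Assumptions}
The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f(x)=\E_{Z\sim\pi}[F(x,Z)],
\end{equation}
and the method sees $\nabla F(\cdot,Z_i)$ along a random sequence $(Z_i)_{i\ge0}$. We denote the minimizer by $x^*$. The four hypotheses are those of \cite{source}.

\begin{assumption}\label{as:smooth}
The objective is differentiable, and $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}\label{as:convex}
For some $\mu>0$ and all $x,y\in\R^d$,
\[
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac\mu2\norm{x-y}^2 .
\]
\end{assumption}

\begin{assumption}\label{as:mix}
The sequence $(Z_i)$ is a stationary Markov chain whose kernel $\MKQ$ has $\pi$ as its only invariant law. For some integer $\tau\ge1$,
\[
\tfrac12\norm{\MKQ^t(z,\cdot)-\MKQ^t(z',\cdot)}_{\mathsf{TV}}\le4^{-\lfloor t/\tau\rfloor}
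\qquad\text{for all } z,z'\in\Zset,\ t\ge0 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
For every $x\in\R^d$ and $z\in\Zset$,
\[
\E_\pi[\nabla F(x,Z)]=\nabla f(x),\qquad
\norm{\nabla F(x,z)-\nabla f(x)}^2\le\sigma^2+\delta^2\norm{x-x^*}^2 .
\]
\end{assumption}

\section{Main results}
Algorithm~\ref{alg} is the method of \cite{source}. The levels $J_k$ are independent of one another and of the chain.

\begin{algorithm}[h]
\caption{\texttt{Markov Accelerated GD} \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma,\theta,\eta,M,N$ and a point $x^0$; set $x_f^0=x^0$, $T^0=0$
\For{$k=0,\dots,N-1$}
\State $x_g^k=\theta x_f^k+(1-\theta)x^k$\label{l:xg}
\State draw $J_k$ with $\mathbb{P}(J_k=j)=2^{-j}$, $j\ge1$
\State write $g_j^k=2^{-j}\sum_{i=1}^{2^j}\nabla F(x_g^k,Z_{T^k+i})$
\State $g^k=g_0^k+2^{J_k}(g^k_{J_k}-g^k_{J_k-1})$ if $2^{J_k}\le M$, and $g^k=g_0^k$ otherwise\label{l:g}
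\State $x_f^{k+1}=x_g^k-\gamma g^k$\label{l:xf}
\State $x^{k+1}=\eta x_f^{k+1}-(\eta-1)x_f^k$\label{l:x}
\State $T^{k+1}=T^k+2^{J_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

Given a stepsize $0<\gamma\le1/L$, the other parameters are chosen as in \cite{source}:
\begin{equation}\label{eq:params}
\eta=\sqrt{\frac{9}{\mu\gamma}},\qquad
\beta=\sqrt{\frac{4\mu\gamma}{9}},\qquad
\theta=\frac{\eta-1}{\eta-\beta},\qquad
M=1+\frac2\beta .
\end{equation}
Put $q=1/\eta$ and $m=\lfloor\log_2M\rfloor$. Since $\mu\le L$,
\begin{equation}\label{eq:rel}
q\le\tfrac13,\qquad\beta=2q,\qquad\mu\gamma\eta^2=9,\qquad M=1+\eta,\qquad m\ge2 .
\end{equation}
The method commutes with translations, so in the lemmas and proofs we take $x^*=0$ and $f(x^*)=0$.

We write $e^k=g^k-\nabla f(x_g^k)$ for the error of the estimator, and $\E_k$ for the expectation given $J_0,\dots,J_{k-1}$ and $Z_0,\dots,Z_{T^k}$. These variables determine $x^k$, $x_f^k$ and $x_g^k$. Since $T^k$ depends only on the levels, $(Z_{T^k+i})_{i\ge0}$ is conditionally a $\MKQ$-chain started at $Z_{T^k}$ and independent of $J_k$. Each step uses at most $M$ samples, so by induction each iterate is a bounded random variable, and all expectations below are finite.

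The first lemma is all that we need to know about the chain.

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{as:mix} hold, and let $\xi:\Zset\to\R^d$ be measurable with $\E_\pi[\xi]=0$ and $\sup_z\norm{\xi(z)}\le s$. Then for every $z\in\Zset$, every finite set $I$ of indices and all signs $\varepsilon_i=\pm1$,
\[
\E_z\Big\|\sum_{i\in I}\varepsilon_i\xi(Z_i)\Big\|^2\le\frac{16}{3}\,\tau s^2|I| .
\]
\end{lemma}
\begin{proof}
By invariance, $\MKQ^t\xi$ has $\pi$-mean zero. By Assumption~\ref{as:mix}, any two of its values differ by at most $2s\,4^{-\lfloor t/\tau\rfloor}$ in norm. Hence $\norm{\MKQ^t\xi}\le2s\,4^{-\lfloor t/\tau\rfloor}$ everywhere, and
\[
|\E_z\ip{\xi(Z_i)}{\xi(Z_{i+t})}|=|\E_z\ip{\xi(Z_i)}{\MKQ^t\xi(Z_i)}|\le2s^2\,4^{-\lfloor t/\tau\rfloor}.
\]
Now expand the square. Each lag $t\ge0$ occurs for at most $2|I|$ ordered pairs of indices, and $\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}=4\tau/3$.\hfill$\square$
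\end{proof}

Because signs are allowed, the lemma applies to the estimator as a whole.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{as:mix} and~\ref{as:noise} hold, and put $s_k^2=\sigma^2+\delta^2\norm{x_g^k}^2$. Then
\[
\E_k\norm{e^k}^2\le\frac{16}{3}\,\tau s_k^2\,m,\qquad
\norm{\E_ke^k}^2\le\frac{16}{3}\,\tau s_k^2\,2^{-m}.
\]
\end{lemma}
\begin{proof}
Let $\xi_i=\nabla F(x_g^k,Z_{T^k+i})-\nabla f(x_g^k)$. Under $\E_k$, Lemma~\ref{lem:mix} applies to these vectors with $s=s_k$. If $J_k>m$, then $e^k=\xi_1$. If $J_k=j\le m$, then line~\ref{l:g} gives
\[
e^k=\xi_1+\sum_{i=1}^{2^j}\xi_i-2\sum_{i=1}^{2^{j-1}}\xi_i
=\sum_{2^{j-1}<i\le2^j}\xi_i\;-\sum_{1<i\le2^{j-1}}\xi_i .
\]
So, given $J_k$, the error is a signed sum of distinct $\xi_i$. The expected number of terms is
\begin{equation}\label{eq:count}
2^{-m}+\sum_{j=1}^m2^{-j}(2^j-1)=m-1+2^{1-m}\le m ,
\end{equation}
which proves the first bound. Averaging line~\ref{l:g} over $J_k$ gives $g_0^k+\sum_{j=1}^m(g_j^k-g_{j-1}^k)=g_m^k$. Therefore $\E_ke^k=2^{-m}\E_k\sum_{i=1}^{2^m}\xi_i$, and the second bound follows from Jensen's inequality and Lemma~\ref{lem:mix}.\hfill$\square$
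\end{proof}

The descent lemma involves no probability: it holds whatever the vector $g^k$ is.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, with $\gamma\le1/L$ and the parameters \eqref{eq:params}. Then
\begin{align*}
\norm{x^{k+1}}^2+\frac{18}{\mu}f(x_f^{k+1})\le{}&(1-2q)\norm{x^k}^2+(1-q)\frac{18}{\mu}f(x_f^k)\\
&-7q\norm{x_g^k}^2-2\gamma\eta\ip{e^k}{x^{k+1}} .
\end{align*}
\end{lemma}
\begin{proof}
The function $\varphi(x)=f(x)+\ip{e^k}{x}$ is $L$-smooth and $\mu$-strongly convex, with $\varphi(0)=0$ and $\nabla\varphi(x_g^k)=g^k$. Line~\ref{l:xf} is thus an exact gradient step for $\varphi$. By \eqref{eq:descent}, convexity and strong convexity, respectively,
\begin{align*}
\varphi(x_f^{k+1})-\varphi(x_g^k)&\le-\tfrac\gamma2\norm{g^k}^2,\\
\varphi(x_g^k)-\varphi(x_f^k)&\le\ip{g^k}{x_g^k-x_f^k},\\
\varphi(x_g^k)&\le\ip{g^k}{x_g^k}-\tfrac\mu2\norm{x_g^k}^2 .
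\end{align*}
Let $w=\eta x_g^k-(\eta-1)x_f^k$, so that $x^{k+1}=w-\gamma\eta g^k$. Add the three inequalities with weights $\eta$, $\eta-1$, $1$ and multiply by $2\gamma\eta$:
\begin{align*}
2\gamma\eta\big[\eta\varphi(x_f^{k+1})-(\eta-1)\varphi(x_f^k)\big]
&\le2\gamma\eta\ip{g^k}{w}-\gamma^2\eta^2\norm{g^k}^2-\mu\gamma\eta\norm{x_g^k}^2\\
&=\norm{w}^2-\norm{x^{k+1}}^2-9q\norm{x_g^k}^2 .
\end{align*}
By line~\ref{l:x} and \eqref{eq:rel}, the left-hand side equals
\[
\frac{18}{\mu}\big[f(x_f^{k+1})-(1-q)f(x_f^k)\big]+2\gamma\eta\ip{e^k}{x^{k+1}} .
\]
Finally, line~\ref{l:xg} multiplied by $\eta-\beta$ reads $w=(1-\beta)x^k+\beta x_g^k$. By convexity, $\norm{w}^2\le(1-2q)\norm{x^k}^2+2q\norm{x_g^k}^2$.\hfill$\square$
\end{proof}

It remains to take the expectation of one inner product.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. Run Algorithm~\ref{alg} on problem \eqref{eq:problem} with the parameters \eqref{eq:params} and
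\begin{equation}\label{eq:gamma}
0<\gamma\le\min\left\{\frac{\mu^3}{(62\log_2M)^2\,\delta^4\tau^2};\ \frac1L\right\},
\end{equation}
where the first entry is $+\infty$ if $\delta=0$. Let $V_k=\norm{x^k-x^*}^2+\frac{18}{\mu}\big(f(x_f^k)-f(x^*)\big)$. Then for every $N\ge0$,
\begin{equation}\label{eq:main}
\E[V_N]\le\frac32\exp\left(-N\sqrt{\frac{\mu\gamma}{9}}\right)V_0
+648\,\frac{\sqrt\gamma}{\mu^{3/2}}\,\tau\sigma^2\log_2M .
\end{equation}
\end{theorem}
\begin{proof}
Let $b=\E_ke^k$. Lines~\ref{l:xf} and~\ref{l:x} give $x^{k+1}-\E_kx^{k+1}=-\gamma\eta(e^k-b)$, so
\begin{align}
-2\gamma\eta\,\E_k\ip{e^k}{x^{k+1}}
&=-2\gamma\eta\,\E_k\ip{b}{x^{k+1}}+2\gamma^2\eta^2\,\E_k\norm{e^k-b}^2\notag\\
&\le q\,\E_k\norm{x^{k+1}}^2+\gamma^2\eta^2\big(\eta\norm{b}^2+2\E_k\norm{e^k}^2\big).\label{eq:noise}
\end{align}
By \eqref{eq:rel} we have $\eta2^{-m}\le2\le m$. Lemma~\ref{lem:est} therefore bounds the last term of \eqref{eq:noise} by
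\[
16\gamma^2\eta^2\tau m\,s_k^2\le qKs_k^2,
\qquad\text{where}\quad K=432\,\frac{\sqrt\gamma}{\mu^{3/2}}\,\tau\log_2M .
\]
Insert this into Lemma~\ref{lem:step} and move $q\,\E_k\norm{x^{k+1}}^2$ to the left. Since $1-2q\le(1-q)^2$, the potential $\Psi_k=(1-q)\norm{x^k}^2+\frac{18}{\mu}f(x_f^k)$ satisfies
\[
\E_k\Psi_{k+1}\le(1-q)\Psi_k+qK\sigma^2+q(K\delta^2-7)\norm{x_g^k}^2 .
\]
By \eqref{eq:gamma}, $K\delta^2\le432/62<7$, so the last term can be dropped. Induction gives $\E\Psi_N\le(1-q)^N\Psi_0+K\sigma^2$. As $\frac23V_k\le\Psi_k\le V_k$ and $q=\sqrt{\mu\gamma/9}$, this proves \eqref{eq:main}.\hfill$\square$
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~1 of \cite{source} asserts \eqref{eq:main} up to absolute constants under the condition $\gamma\lesssim\min\{\mu^3/(\delta^4\tau^2);1/L\}$. In the proof given there, this condition stands for
\[
\gamma\le\frac{9}{16L},\qquad
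\sqrt\gamma\le\frac{\mu^{3/2}}{1872\,C_1\tau\delta^2\log_2M},\qquad
C_1=16\Big(1+\frac{1}{\ln^24}\Big).
\]
All such stepsizes satisfy \eqref{eq:gamma}, so Theorem~\ref{th:main} contains that result. One step of the original proof bounds $\E_k\norm{g^k}^2$ by $8\E_k\norm{e^k}^2+\frac12\norm{\nabla f(x_g^k)}^2$, which fails as written for an exact oracle. We need no such step, because $\norm{g^k}^2$ cancels in Lemma~\ref{lem:step}.
\end{remark}

The complexity bound of \cite[Corollary~1]{source} follows by tuning the stepsize. Here $\tilde{\mathcal O}$ hides logarithms of $1/\epsilon$ and of the problem parameters.

\begin{corollary}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold and let $0<\epsilon\le V_0$. For suitable $\gamma$ and $N$, Algorithm~\ref{alg} reaches $\E\norm{x^N-x^*}^2\le\epsilon$ with an expected number of oracle calls of
\[
\tilde{\mathcal O}\left(\left(\sqrt{\frac L\mu}+\frac{\tau\delta^2}{\mu^2}\right)\log\frac{3V_0}{\epsilon}+\frac{\tau\sigma^2}{\mu^2\epsilon}\right).
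\]
\end{corollary}
\begin{proof}
Put $A=\tau\mu^{-2}(186\,\delta^2+3888\,\sigma^2/\epsilon)$. Take the least $\eta\ge3\sqrt{L/\mu}$ with $\eta\ge A\log_2(1+\eta)$, so that $\eta=\mathcal O(\sqrt{L/\mu}+A\log(2+A))$. Then $\gamma=9/(\mu\eta^2)$ satisfies \eqref{eq:gamma}. For $N=\lceil\eta\ln(3V_0/\epsilon)\rceil$, both terms in \eqref{eq:main} are at most $\epsilon/2$. By \eqref{eq:count}, an iteration needs at most $\log_2(1+\eta)$ stochastic gradients on average.\hfill$\square$
\end{proof}

\section{An example}\label{sec:example}
The logarithm in \eqref{eq:gamma} appears in the proof in \cite{source}, but the statement there absorbs it into the symbol $\lesssim$. We now check that no proof can remove it.

\subsection{Problem formulation}
Let $d=1$, let the $Z_i$ be independent uniform signs, and put $F(x,z)=\frac12(1+\delta z)x^2$. Then $f(x)=x^2/2$, and Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $\mu=L=\tau=1$ and $\sigma=0$. We run Algorithm~\ref{alg} from $x^0\ne0$ with the parameters \eqref{eq:params}. Any bound of the form \eqref{eq:main} would force $\E[V_N]\to0$.

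\subsection{Results}
\begin{proposition}\label{prop}
In this example, if $\gamma\le1/16$ and $\delta^2\sqrt\gamma\log_2M\ge12$, then $\inf_N\E[V_N]>0$.
\end{proposition}
\begin{proof}
Write $y_k=x_g^k$. The terms $\xi_i=\delta y_kZ_{T^k+i}$ of the signed sum in Lemma~\ref{lem:est} are now conditionally independent and centered. Since $\eta\ge12$, we have $m\ge3$ and $m-1\ge\frac12\log_2M$. So \eqref{eq:count} gives
\[
\E_ke^k=0,\qquad\E_k(e^k)^2\ge(m-1)\delta^2y_k^2\ge6y_k^2/\sqrt\gamma .
\]
By lines~\ref{l:xg} and~\ref{l:x}, $y_{k+1}=x_f^{k+1}+\rho(x_f^{k+1}-x_f^k)$, where $\rho=(1-\theta)(\eta-1)=(1-\beta)\theta$. With $p_k=y_k-\rho x_f^k$ and $a=\rho-(1+\rho)\gamma$, the iteration becomes
\[
p_{k+1}=p_k-\gamma y_k-\gamma e^k,\qquad
y_{k+1}=p_k+ay_k-(1+\rho)\gamma e^k .
\]
We have $1\ge\rho\ge(1-2q)(1-q)\ge1-\sqrt\gamma$. Hence $a\ge1-\frac32\sqrt\gamma\ge\frac12$ and $a^2\ge1-3\sqrt\gamma$. Put $H_k=ap_k^2+\gamma y_k^2$. The terms in $p_ky_k$ cancel in the first line below, and we get
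\begin{align*}
\E_kH_{k+1}&\ge a(p_k-\gamma y_k)^2+\gamma(p_k+ay_k)^2+a\gamma^2\,\E_k(e^k)^2\\
&\ge ap_k^2+\gamma\big(a^2+3\sqrt\gamma\big)y_k^2\ \ge\ H_k .
\end{align*}
Thus $\E H_N\ge H_0>0$. Finally, $H_N$ is a fixed quadratic form in $(x^N,x_f^N)$, so it is at most a constant times $V_N=(x^N)^2+9(x_f^N)^2$.\hfill$\square$
\end{proof}

Fix any $c>0$ and take $\gamma=c/\delta^4$, which equals $c\min\{\mu^3/(\delta^4\tau^2);1/L\}$ for $\delta\ge1$. As $\delta\to\infty$, we have $\gamma\to0$ and $\delta^2\sqrt\gamma\log_2M=\sqrt c\,\log_2M\to\infty$, so Proposition~\ref{prop} eventually applies. The factor $62\log_2M$ in \eqref{eq:gamma} therefore cannot be replaced by an absolute constant, and the stepsize condition of \cite{source} must be read with the logarithm, as in Remark~\ref{rem:compare}.

\end{document}
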